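# HOW FAR CAN A CONTINUOUS CHOICE OF TEST SPACE IMPROVE HARMONIC RAYLEIGH–RITZ FOR THE POLYNOMIAL EIGENVALUE PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the harmonic extraction of Hochstenbach and Sleijpen with all Petrov–Galerkin extractions whose test space depends continuously on the search space. An extraction is measured by the radius of the largest disc around the target in which it produces no approximate eigenvalue, for any search space of a given dimension. If the harmonic projected problems are Hermitian, then no continuous choice has a larger radius than the harmonic one, even if it is designed with full knowledge of the polynomial. For commuting normal coefficients, the radius can be improved by at most a factor $\sqrt2$, and this factor is attained. For an arbitrary polynomial, no continuous choice improves the radius for both the polynomial and a natural adjoint of it. For a single unstructured quadratic and one-dimensional search spaces, the improvement can be unbounded, whatever inner product the harmonic method uses.

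**AMS subject classifications.** 65F15, 15A60, 30C75.

**Key words.** Polynomial eigenvalue problem, harmonic Rayleigh–Ritz, test space, ghost eigenvalues, field of values, Bieberbach–Eilenberg functions.

## 1. Introduction: test spaces for the polynomial eigenvalue problem.

Let
$$p(z)=z^lA_l+\cdots+zA_1+A_0$$
have complex $n\times n$ coefficients, and let $\tau$ be a target with $p(\tau)$ nonsingular. Write $d(p)\in(0,\infty]$ for the distance from $\tau$ to the eigenvalues. Let $\mathrm{Gr}_k$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb C^n$, where $1\le k\le n-1$ throughout. Given a search space $\mathcal U\in\mathrm{Gr}_k$ and a test space $\mathcal V\in\mathrm{Gr}_k$, with basis matrices $U$ and $V$, we call $\theta\in\mathbb C$ a *Petrov value* if $V^*p(\theta)U$ is singular.

Standard Rayleigh–Ritz takes $\mathcal V=\mathcal U$. Hochstenbach and Sleijpen [1] extended harmonic Rayleigh–Ritz [2, 3] to matrix polynomials by taking
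$$\mathcal V=p(\tau)\,\mathcal U \tag{1.1}$$
and selecting the Petrov value nearest to $\tau$. Such a selection is misled by *ghosts*, by which we mean Petrov values that are nearer to $\tau$ than every eigenvalue.

For $p(z)=A-zI$ with $A$ Hermitian, (1.1) produces no ghosts. This property is lost in higher degree. Take
$$p(z)=\operatorname{diag}\big((1-z)^3,(1+z)^3\big),\qquad \tau=0,\qquad \mathcal U=\operatorname{span}(e_1+e_2).$$
The eigenvalues are $\pm1$, but the projected equation $1+3\theta^2=0$ gives $\theta=\pm i/\sqrt3$. We ask whether a better test space would help.

A *test rule* is any continuous map $\phi:\mathrm{Gr}_k\to\mathrm{Gr}_k$, used as $\mathcal V=\phi(\mathcal U)$. It may be nonlinear, and it may be built from complete knowledge of $p$, including its left eigenvectors. Let $\Sigma(\phi,p)$ be the set of Petrov values obtained as $\mathcal U$ ranges over $\mathrm{Gr}_k$. Define the *exclusion radius* and its optimal value by
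$$\rho(\phi,p):=\operatorname{dist}\big(\tau,\Sigma(\phi,p)\big),\qquad \rho_k(p):=\sup_\phi\rho(\phi,p).$$
We write $\Sigma_h(p)$ and $\rho_h(p)$ for the set and the radius of the harmonic rule (1.1). A search space may contain an eigenvector, so $\Sigma(\phi,p)$ contains every eigenvalue. Hence
$$\rho_h(p)\le\rho_k(p)\le d(p),$$
and a rule is free of ghosts exactly when its radius is $d(p)$. We prove the following.

- If $\tau$ is real and all $p(\tau)^*A_j$ are Hermitian, then $\rho_k(p)=\rho_h(p)$ (Corollary 3.3). The coefficients need not commute. This follows from a minimax theorem that holds for every $p$ and $\tau$ (Theorem 3.2).
- If the $A_j$ are commuting normal matrices, then $\rho_k(p)\le\sqrt2\,\rho_h(p)$ for every target. The constant is sharp for all $n$ and $k$ (Theorem 4.3).
- There is a $3\times3$ quadratic with $\rho_1(p)=\infty$ whose harmonic radius is at most $2$ in every inner product (Proposition 5.1).

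The closest earlier optimality results that we know concern Hermitian definite pencils. For these, harmonic Ritz values and Lehmann intervals give the best eigenvalue inclusions obtainable from the projected data; see Beattie [4]. Jia [5] and Jia and Zheng [6] analyze particular extractions as the search space approaches an eigenvector. Shao [7] shows that for a fixed accurate search space, a Gaussian test space yields a good approximation of a simple eigenpair with high probability, also for nonlinear problems. Selecting that approximation among the computed pairs is left aside there. Fell [8] bounds the zeros of convex combinations of polynomials, which bears on (1.1) for diagonal $p$. Bögli and Marletta [9] relate spectral pollution for operator pencils to essential numerical ranges. We are not aware of an earlier bound, for a given matrix polynomial, that covers all continuous test rules.

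Section 2 collects properties of the harmonic rule. Sections 3, 4, and 5 prove the three results above. Section 6 treats search spaces that contain the wanted eigenvector. Examples and conclusions follow in Sections 7 and 8.

## 2. The harmonic test space.

Let $F(A)=\{u^*Au:\|u\|=1\}$ denote the field of values, a compact convex set. Put
$$G(z):=p(z)\,p(\tau)^{-1}=I+(z-\tau)B_1+\cdots+(z-\tau)^lB_l .$$

**LEMMA 2.1.** *We have $\Sigma_h(p)=\{z:0\in F(G(z))\}$. In particular, this set is closed and does not depend on $k$.*

*Proof.* With $Y=p(\tau)U$, the projected matrix is $Y^*G(z)Y$. If it is singular, then $0\in F(G(z))$. Conversely, let $y^*G(z)y=0$ with $y\ne0$. The space $(G(z)y)^\perp$ contains $y$ and has dimension at least $n-1$. Choose a $k$-dimensional subspace of it that contains $y$. For a basis $Y$ of this subspace, $Y^*G(z)Y$ is singular. □

For nonsingular $X$ and $Z$, the rule $\mathcal U\mapsto X^{-*}\phi(Z\mathcal U)$ has the same set of Petrov values for $XpZ$ as $\phi$ has for $p$. Thus
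$$\rho_k(XpZ)=\rho_k(p). \tag{2.1}$$
By Lemma 2.1, also $\rho_h(XpZ)=\rho_h(p)$ if $X$ is unitary. The harmonic method in the inner product of a positive definite matrix $H$ uses $\mathcal V=Hp(\tau)\,\mathcal U$. Its radius is $\rho_h(H^{1/2}p)$.

Let $z^\sharp:=\tau+\overline{z-\tau}$, and define the *adjoint of $p$ at the target* by
$$p^\sharp(z):=G(z^\sharp)^*\,p(\tau)=\big(I+(z-\tau)B_1^*+\cdots+(z-\tau)^lB_l^*\big)\,p(\tau).$$
Since $p^\sharp(\tau)=p(\tau)$, the two polynomials have the same harmonic rule. The eigenvalues of $p^\sharp$ and the set $\Sigma_h(p^\sharp)$ are the reflections of those of $p$. Therefore
$$d(p^\sharp)=d(p),\qquad \rho_h(p^\sharp)=\rho_h(p). \tag{2.2}$$

## 3. Optimality of harmonic Rayleigh–Ritz.

### 3.1. Test rules for a matrix and its adjoint.

If $0\notin F(A)$, then the rule $\mathcal V=\mathcal U$ makes all projections of $A$ and $A^*$ nonsingular. We prove a converse along paths of matrices. The first step of the proof uses the classical relation between the field of values and the matrix $A^{-*}A$ (cf. [10]).

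**THEOREM 3.1.** *Let $G_t$, $0\le t\le1$, be a continuous path of $n\times n$ matrices with $G_0=I$. Suppose that for some test rule $\psi$, both $V^*G_tU$ and $V^*G_t^*U$ are nonsingular for all $t$ and all $\mathcal U\in\mathrm{Gr}_k$, where $\mathcal V=\psi(\mathcal U)$. Then $0\notin F(G_t)$ for all $t$.*

*Proof.* Each $G_t$ is nonsingular, since otherwise we could put a null vector in $\mathcal U$. Set $T_t=G_t^{-*}G_t$. The function
$$f(t,\mathcal U):=\frac{\det(V^*G_tU)}{\det(V^*G_t^*U)}$$
does not depend on the bases. It is continuous and nonzero on $[0,1]\times\mathrm{Gr}_k$, and $f(0,\cdot)=1$. By homotopy lifting, $f=e^h$ for a continuous function $h$ with $h(0,\cdot)=0$. If $T_tU=UB$, then $G_tU=G_t^*UB$. Hence
$$e^{h(t,\mathcal U)}=\det\big(T_t|_{\mathcal U}\big)\qquad\text{whenever $\mathcal U$ is invariant under $T_t$.} \tag{3.1}$$
The right-hand side does not involve $\psi$.

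Suppose that the conclusion fails, and let $t_1>0$ be the smallest $t$ with $0\in F(G_t)$.

*Step 1: the opening angle of $F(G_t)$ tends to $\pi$.* For $t<t_1$ and $\|u\|=1$, let $a(t,u)$ be the jointly continuous argument of $u^*G_tu$ with $a(0,u)=0$. The set $F(G_t)$ lies in an open half-plane whose boundary passes through $0$, and the unit sphere is connected. So the range of $a(t,\cdot)$ is a compact interval of length $w_t<\pi$. Its midpoint $\alpha_t$ is continuous in $t$. Write
$$e^{-i\alpha_t}G_t=R_t+iS_t$$
with $R_t$ and $S_t$ Hermitian. Then $R_t$ is positive definite.

Let $\sigma_1(t)\le\cdots\le\sigma_n(t)$ be the eigenvalues of $S_tx=\sigma R_tx$, and put $\beta_j(t)=\alpha_t+\arctan\sigma_j(t)$. These functions are continuous and vanish at $t=0$. Because
$$a(t,u)=\alpha_t+\arctan\frac{u^*S_tu}{u^*R_tu},$$
we have
$$\sigma_n(t)=-\sigma_1(t)=\tan(w_t/2),\qquad \beta_n(t)-\beta_1(t)=w_t .$$
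If $S_tx=\sigma_jR_tx$, then $G_tx=e^{i\alpha_t}(1+i\sigma_j)R_tx$ and $G_t^*x=e^{-i\alpha_t}(1-i\sigma_j)R_tx$. Therefore
$$T_tx=e^{2i\beta_j(t)}x. \tag{3.2}$$

We claim that $w_t\to\pi$ as $t\uparrow t_1$. If not, there are a constant $c>0$ and a sequence $t\uparrow t_1$ along which $\sigma_n(t)\le c$ and $e^{i\alpha_t}$ converges. In the limit, a unimodular multiple of $G_{t_1}$ equals $R+iS$, where both $cR+S$ and $cR-S$ are positive semidefinite. Take $u\neq0$ with $u^*G_{t_1}u=0$. Then $u^*(cR\pm S)u=0$, so $(cR\pm S)u=0$, and hence $G_{t_1}u=0$. This contradicts the nonsingularity of $G_{t_1}$.

*Step 2: the value of $h$ on spans of eigenvectors.* For $t<t_1$, call $x_1,\dots,x_n$ an *ordered eigenbasis* if it is $R_t$-orthonormal and $S_tx_j=\sigma_j(t)R_tx_j$ for all $j$. Fix an index set $J$ with $k$ elements. We show that for every ordered eigenbasis,
$$h\big(t,\operatorname{span}\{x_j:j\in J\}\big)=2i\sum_{j\in J}\beta_j(t). \tag{3.3}$$
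By (3.1) and (3.2), the difference between the two sides lies in $2\pi i\mathbb Z$. For fixed $t$, the ordered eigenbases form one orbit of a product of unitary groups, with one factor for each distinct eigenvalue. This orbit is connected, so the difference is a number $\delta(t)$ that does not depend on the basis.

Let $t^{(m)}\to t<t_1$. Ordered eigenbases for the $t^{(m)}$ are bounded, and each of their limit points is an ordered eigenbasis for $t$. So every subsequence of $\delta(t^{(m)})$ has a further subsequence that tends to $\delta(t)$. Thus $\delta$ is continuous on $[0,t_1)$. It takes values in $2\pi i\mathbb Z$ and $\delta(0)=0$, which proves (3.3).

*Step 3: the contradiction at $t_1$.* For each $t<t_1$ choose an ordered eigenbasis, and put
$$\mathcal E_t=\operatorname{span}(x_2,\dots,x_k),\qquad \mathcal U_t=\mathcal E_t+\operatorname{span}(x_1),\qquad \mathcal U_t'=\mathcal E_t+\operatorname{span}(x_n).$$
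Here $\mathcal E_t=\{0\}$ if $k=1$. Since $k<n$, both $\mathcal U_t$ and $\mathcal U_t'$ belong to $\mathrm{Gr}_k$. By (3.3),
$$h(t,\mathcal U_t')-h(t,\mathcal U_t)=2iw_t .$$
By compactness, the three spaces have limits $\mathcal E$, $\mathcal U$, $\mathcal U'$ along some sequence $t\uparrow t_1$. These limits are invariant under $T:=T_{t_1}$, and $\mathcal E\subset\mathcal U\cap\mathcal U'$. Step 1 gives
$$h(t_1,\mathcal U')-h(t_1,\mathcal U)=2\pi i. \tag{3.4}$$
So $\mathcal U\ne\mathcal U'$, while $\det(T|_{\mathcal U})=\det(T|_{\mathcal U'})$ by (3.1).

Dividing by $\det(T|_{\mathcal E})\ne0$, we see that $T$ acts by the same scalar on the two distinct lines $\mathcal U/\mathcal E$ and $\mathcal U'/\mathcal E$. It therefore acts by that scalar on the plane $(\mathcal U+\mathcal U')/\mathcal E$. Consequently, every $k$-dimensional space between $\mathcal E$ and $\mathcal U+\mathcal U'$ is invariant under $T$, and all these restrictions of $T$ have the same determinant.

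These spaces form a projective line, which is connected and contains $\mathcal U$ and $\mathcal U'$. By (3.1), $e^{h(t_1,\cdot)}$ is constant on this line, and by continuity so is $h(t_1,\cdot)$. This contradicts (3.4). □

### 3.2. Consequences for matrix polynomials.

The next result needs no structure in the coefficients.

**THEOREM 3.2.** *Let $\Delta\subset\mathbb C$ be a connected open set containing $\tau$, and let $\Delta^\sharp$ be its reflection. If some test rule $\phi$ satisfies*
$$\Sigma(\phi,p)\cap\Delta=\emptyset\qquad\text{and}\qquad\Sigma(\phi,p^\sharp)\cap\Delta^\sharp=\emptyset,$$
*then $\Sigma_h(p)\cap\Delta=\emptyset$. In particular,*
$$\max_\phi\ \min\{\rho(\phi,p),\,\rho(\phi,p^\sharp)\}=\rho_h(p). \tag{3.5}$$

*Proof.* Let $z_t$ be a path in $\Delta$ from $\tau$ to a given point. Put $G_t=G(z_t)$ and $\psi(\mathcal Y)=\phi(p(\tau)^{-1}\mathcal Y)$. For $Y=p(\tau)U$, the matrices
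$$V^*G_tY=V^*p(z_t)U,\qquad V^*G_t^*Y=V^*p^\sharp(z_t^\sharp)U$$
are nonsingular. Theorem 3.1 and Lemma 2.1 give $z_1\notin\Sigma_h(p)$.

Taking discs centered at $\tau$ for $\Delta$ shows that the minimum in (3.5) never exceeds $\rho_h(p)$. The harmonic rule attains this value by (2.2). □

For instance, consider methods whose test space depends on the polynomial only through $p(\tau)$. On any class of polynomials closed under $p\mapsto p^\sharp$, no such continuous method has a better worst-case radius than (1.1). If $p=p^\sharp$, the restriction on what the method knows disappears.

**COROLLARY 3.3.** *Let $\tau$ be real. Suppose that $H$ is positive definite and all matrices $p(\tau)^*HA_j$ are Hermitian. Then the rule $\mathcal V=Hp(\tau)\,\mathcal U$ is optimal:*
$$\rho_k(p)=\rho_h(H^{1/2}p),\qquad 1\le k\le n-1 .$$

*Proof.* Put $q=H^{1/2}p$. The coefficients of $q(\tau)^*q(z)$ are Hermitian. By congruence, so are those of $q(z)q(\tau)^{-1}$. As $\tau$ is real, this gives $q^\sharp=q$. Now apply (3.5) to $q$ and use (2.1). □

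For a real target, the corollary covers the following cases.

(i) The $A_j$ are commuting Hermitian matrices. Take $H=I$.

(ii) The problem is modally damped: $p(z)=z^2M+zC+K$ has Hermitian coefficients, $M$ is positive definite, and $CM^{-1}K=KM^{-1}C$. Take $H=M^{-1}$.

(iii) The $A_j$ are arbitrary Hermitian matrices and $p(\tau)$ is positive definite. Take $H=p(\tau)^{-1}$.

In case (iii), the optimal rule given by the corollary is *standard* Rayleigh–Ritz. Let
$$W(p)=\{z:u^*p(z)u=0\text{ for some }u\ne0\}$$
be the numerical range of the polynomial [11]. Lemma 2.1, applied to $p(\tau)^{-1/2}p$, gives
$$\rho_k(p)=\operatorname{dist}(\tau,W(p)). \tag{3.6}$$
Although $W(p)$ is defined by orthogonal projections, it thus limits every continuous oblique projection as well. For damped vibrations the limit has a physical meaning.

**COROLLARY 3.4.** *Let $p(z)=z^2M+zC+K$, with $M$ and $K$ positive definite and $C$ Hermitian, and let $\tau=0$. Let $\omega_1>0$ be the lowest undamped frequency, given by $\omega_1^2=\min_{u\ne0}u^*Ku/u^*Mu$. Then*
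$$\rho_k(p)=\min\{d(p),\omega_1\}.$$

*Proof.* We use (3.6). The set $W(p)$ contains the eigenvalues. If $u$ attains the minimum that defines $\omega_1$, then the roots of $u^*p(z)u$ have product $\omega_1^2$, so one of them has modulus at most $\omega_1$. This proves the upper bound.

Conversely, let $u^*p(z)u=0$ with $u\neq0$. If $z$ is not real, then $\bar z$ is the other root, and $|z|^2=u^*Ku/u^*Mu\ge\omega_1^2$. If $z$ is real, then $|z|\ge d(p)$, because $p$ remains positive definite on the interval $(-d(p),d(p))$. □

## 4. Commuting normal coefficients.

If $p\ne p^\sharp$, a rule may gain on $p$ without gaining on $p^\sharp$. We determine the largest possible gain when the $A_j$ are commuting normal matrices and $\tau$ is complex. A unitary similarity diagonalizes all coefficients. By the invariances in Section 2, we may therefore assume
$$p(z)=G(z)=\operatorname{diag}(g_1(z),\dots,g_n(z)),\qquad g_j(\tau)=1. \tag{4.1}$$

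**LEMMA 4.1.** *If (4.1) holds and $\rho_h(p)<d(p)$, then there are indices $i\ne j$ and a point $\theta$ with $|\theta-\tau|\le\rho_h(p)$ such that $g_i(\theta)/g_j(\theta)$ is real and negative.*

*Proof.* On the disc $|z-\tau|<d(p)$, each $g_j$ has a continuous argument $a_j$ with $a_j(\tau)=0$. Let $z_0$ be a point of $\Sigma_h(p)$ nearest to $\tau$. By Lemma 2.1, zero lies in the convex hull of the nonzero numbers $g_j(z_0)$. Hence $a_i(z_0)-a_j(z_0)\ge\pi$ for some $i$ and $j$. At some point of the segment $[\tau,z_0]$, this difference equals $\pi$. □

We need the following inequality for Bieberbach–Eilenberg functions.

**THEOREM 4.2.** (Jenkins [12]) *Let $b$ be analytic in the open unit disc, with $b(0)=0$ and $b(\zeta_1)b(\zeta_2)\ne1$ for all $\zeta_1,\zeta_2$ in the disc. Then*
$$|b(\zeta)|\le\frac{|\zeta|}{\sqrt{1-|\zeta|^2}} .$$

These functions are Cayley transforms of the functions of Gelfer [13], which never take two opposite values. We show that a test rule gives rise to a function of this kind.

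**THEOREM 4.3.** *If the $A_j$ are commuting normal matrices, then*
$$\rho_k(p)\le\sqrt2\,\rho_h(p).$$
*For every $n\ge2$ there is a quadratic with diagonal coefficients for which $\rho_h(p)=1/\sqrt2$ and $\rho_k(p)=1$ for all $1\le k\le n-1$.*

*Proof.* Assume (4.1). Let $\phi$ be a test rule, and let $r$ be a finite number with $\rho_h(p)<r\le\rho(\phi,p)$. We must show that $r\le\sqrt2\,\rho_h(p)$. Let $D$ be the open disc with center $\tau$ and radius $r$. Since $r\le d(p)$, no $g_m$ vanishes in $D$. Take $i$, $j$, $\theta$ from Lemma 4.1, and put $g=g_i/g_j$.

Choose a set $J$ of $k-1$ indices different from $i$ and $j$, and let $E$ have the columns $e_m$, $m\in J$. Put
$$U_t=[\,E\quad \cos(t)\,e_i+\sin(t)\,e_j\,],\qquad 0\le t\le\pi/2 .$$
Choose basis matrices $V_t$ of $\phi(\mathcal U_t)$ that are continuous in $t$. Then
$$\det\big(V_t^*p(z)U_t\big)=\big(\xi(t)g_i(z)+\eta(t)g_j(z)\big)\prod_{m\in J}g_m(z),$$
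where
$$\xi(t)=\cos(t)\det\big(V_t^*[\,E\ \ e_i\,]\big),\qquad \eta(t)=\sin(t)\det\big(V_t^*[\,E\ \ e_j\,]\big).$$
The determinant has no zero in $D$. So $\xi$ and $\eta$ never vanish together, and $t\mapsto-\eta(t)/\xi(t)$ is a path from $0$ to $\infty$ on the Riemann sphere that avoids $g(D)$.

Let $\Omega$ be the component of the complement of this path that contains $g(D)$. The image of the path is compact and connected, so $\Omega$ is simply connected. Moreover, $\Omega\subset\mathbb C\setminus\{0\}$ and $1\in\Omega$. Take the analytic square root on $\Omega$ with $\sqrt1=1$, and define $s(z)=\sqrt{g(z)}$ on $D$.

If $s(z_1)=-s(z_2)$, then $g(z_1)=g(z_2)$, and so $s(z_1)=s(z_2)$. This is impossible because $s$ has no zeros. Thus $s$ never takes opposite values. In particular $s\ne-1$, and
$$b(\zeta):=\frac{s(\tau+r\zeta)-1}{s(\tau+r\zeta)+1}$$
is analytic in the unit disc with $b(0)=0$. The equation $b(\zeta_1)b(\zeta_2)=1$ is equivalent to $s(\tau+r\zeta_1)+s(\tau+r\zeta_2)=0$, so Theorem 4.2 applies.

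Since $g(\theta)<0$, the number $s(\theta)$ is purely imaginary. Hence $|b(\zeta)|=1$ at $\zeta=(\theta-\tau)/r$. Theorem 4.2 gives $|\zeta|\ge1/\sqrt2$, that is,
$$r\le\sqrt2\,|\theta-\tau|\le\sqrt2\,\rho_h(p).$$

For the second statement, take $\tau=0$ and
$$p=\operatorname{diag}(g_1,\,g_2I_{n-1}),\qquad g_1(z)=(1-e^{i\pi/4}z)^2,\qquad g_2(z)=(1-e^{-i\pi/4}z)^2 .$$
Then $d(p)=1$. At $z=1/\sqrt2$ we have $g_1=-i/2$ and $g_2=i/2$, so $\rho_h(p)\le1/\sqrt2$.

The Möbius map $(1-e^{i\pi/4}z)/(1-e^{-i\pi/4}z)$ has its zero and its pole on the unit circle, and it takes the value $-e^{i\pi/4}$ at $z=1$. It therefore maps the circle onto the extended line $e^{i\pi/4}\mathbb R$. So for $|z|<1$, its square $g_1/g_2$ avoids the ray $i[0,\infty)$, and the segment from $g_1(z)$ to $-ig_2(z)$ avoids $0$.

With $Q=\operatorname{diag}(1,iI_{n-1})$, this segment is $F(Q^*p(z))$. Hence the rule $\mathcal V=Q\,\mathcal U$ has radius $1$, and $\rho_k(p)=1$. The first part now gives $\rho_h(p)\ge1/\sqrt2$. □

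## 5. Unstructured coefficients.

For nonnormal problems, a change of inner product may already enlarge the harmonic radius a great deal. One might hope that the harmonic method in the *best* inner product is always within a constant factor of optimal. For $k=1$ this is false. We use a well-known space of nilpotent matrices that cannot be simultaneously triangularized.

**PROPOSITION 5.1.** *Let $\tau=0$ and $p(z)=I+zB_1+z^2B_2$, where*
$$B_1=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B_2=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.$$
*Then $\rho_h(H^{1/2}p)\le2$ for every positive definite $H$, whereas $\rho_1(p)=\infty$.*

*Proof.* Put $C_j=H^{1/2}B_jH^{-1/2}$, and let $0<r<\rho_h(H^{1/2}p)$. By Lemma 2.1, for every unit vector $u$,
$$1+z\,u^*C_1u+z^2u^*C_2u=(1-\mu_1z)(1-\mu_2z),\qquad |\mu_1|,|\mu_2|\le1/r .$$
So the numerical radii of $C_1$ and $C_2$ are at most $2/r$ and $1/r^2$. The spectral norm is at most twice the numerical radius, whence $\|C_1C_2\|\le8/r^3$. On the other hand, $C_1C_2$ is similar to $B_1B_2=\operatorname{diag}(1,-1,0)$, so $\|C_1C_2\|\ge1$. Thus $r\le2$.

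Every linear combination of $B_1$ and $B_2$ has characteristic polynomial $\lambda^3$. Hence no $u\ne0$ lies in $\operatorname{span}(B_1u,B_2u)$. For $\varepsilon>0$ and $\|u\|=1$, define
$$N(u)=B_1uu^*B_1^*+B_2uu^*B_2^*,\qquad v=(\varepsilon I+N(u))^{-1}u .$$
The map $\operatorname{span}(u)\mapsto\operatorname{span}(v)$ is a test rule. As $u$ is not in the range of $N(u)$, the positive number $c_\varepsilon(u):=v^*u$ increases to $\infty$ as $\varepsilon\downarrow0$. By Dini's theorem applied to $1/c_\varepsilon$, this happens uniformly on the unit sphere. Furthermore,
$$c_\varepsilon(u)=v^*(\varepsilon I+N(u))\,v\ge|v^*B_ju|^2,\qquad j=1,2 .$$
It follows that
$$|v^*p(z)u|\ge c_\varepsilon(u)-(|z|+|z|^2)\sqrt{c_\varepsilon(u)} .$$
On any given disc, the right-hand side is positive for all $u$ once $\varepsilon$ is small enough. □

## 6. Selecting the wanted eigenpair.

Ghosts also occur in search spaces of perfect quality. We show this for a wanted eigenvalue that is decoupled from the rest of the problem.

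**PROPOSITION 6.1.** *Let $p(z)=\operatorname{diag}(z-\lambda,\ \widehat p(z))$ with $p(\tau)$ nonsingular, and let $2\le k\le n-1$.*

*(a) If $|\lambda-\tau|<\rho_h(\widehat p)$, then for every $\mathcal U\in\mathrm{Gr}_k$ that contains $e_1$, the unique harmonic Ritz value nearest to $\tau$ is $\lambda$. It is simple, and its harmonic Ritz vector is $e_1$.*

*(b) If $|\lambda-\tau|>\rho_{k-1}(\widehat p)$, then for every test rule some $\mathcal U\in\mathrm{Gr}_k$ contains $e_1$ and has a Petrov value strictly nearer to $\tau$ than $\lambda$ is.*

*Proof.* Write $\mathcal U=\operatorname{span}(e_1)\oplus\widehat{\mathcal U}$ with $\widehat{\mathcal U}\subset e_1^\perp$. The harmonic projected problem is the direct sum of a nonzero multiple of $z-\lambda$ and the harmonic projected problem for $\widehat p$ on $\widehat{\mathcal U}$. This proves (a).

For (b), let $\phi$ be a test rule. If $\phi(\mathcal U)\perp e_1$ for one of these spaces $\mathcal U$, then every complex number is a Petrov value, and we are done. Otherwise,
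$$\widehat\phi(\widehat{\mathcal U}):=\phi(\mathcal U)\cap e_1^\perp$$
always has dimension $k-1$ and depends continuously on $\widehat{\mathcal U}$. So $\widehat\phi$ is a test rule for $\widehat p$. Extend a basis $\widehat V$ of $\widehat\phi(\widehat{\mathcal U})$ by a vector $v$ to a basis of $\phi(\mathcal U)$. The projected matrix is then block upper triangular, with diagonal blocks $(z-\lambda)\,v^*e_1$ and $\widehat V^*\widehat p(z)\widehat U$. Hence every Petrov value of $\widehat\phi$ on $\widehat{\mathcal U}$ is a Petrov value of $\phi$ on $\mathcal U$. The claim follows from $\rho(\widehat\phi,\widehat p)\le\rho_{k-1}(\widehat p)<|\lambda-\tau|$. □

If $\widehat p^{\,\sharp}=\widehat p$, the thresholds in (a) and (b) coincide by Theorem 3.2. If $\widehat p$ has commuting normal coefficients, they differ by at most a factor $\sqrt2$. Unless the projected determinant in (b) vanishes identically, Hurwitz's theorem shows that the offending Petrov value persists for all nearby search spaces.

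## 7. Examples.

All quantities below are exact, and the target is $\tau=0$.

**EXAMPLE 7.1.** For $l\ge2$, let
$$p_l(z)=\operatorname{diag}\big((1-z)^l,\ (1+z)^lI_{n-1}\big),$$
so that $d(p_l)=1$. A point $z$ with $|z|<1$ belongs to $\Sigma_h(p_l)$ exactly when $((1-z)/(1+z))^l$ is negative. We have
$$\Big|\arg\frac{1-z}{1+z}\Big|\le2\arctan|z|,$$
with equality on the imaginary axis. Corollary 3.3 therefore gives
$$\rho_k(p_l)=\rho_h(p_l)=\tan\frac{\pi}{2l}.$$
So for $l\ge3$ every test rule produces ghosts, and the best possible radius decays like $\pi/(2l)$.

This is the worst case for commuting Hermitian coefficients and a real target. Fell [8] proved that if two real monic polynomials of degree $l\geq2$ have all their zeros in the open unit disc, then the zeros of their convex combinations have modulus at most $\cot(\pi/(2l))$. Apply this to $w^lg_i(\tau+r/w)$ and $w^lg_j(\tau+r/w)$, with $r<d(p)$ and $i,j$ from Lemma 4.1. Letting $r\uparrow d(p)$ gives $\rho_h(p)\ge d(p)\tan(\pi/(2l))$ throughout this class.

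The example also shows that continuity cannot be dropped from our theorems. For each $\mathcal U$, let $V$ consist of $k$ coordinate vectors such that $V^*U$ is nonsingular. For diagonal $p$, all Petrov values of this discontinuous choice are eigenvalues.

**EXAMPLE 7.2.** Let
$$p(z)=\operatorname{diag}\big(z-\lambda,\ (1-z)^3,\ (1+z)^3\big),\qquad 0<|\lambda|<1,$$
and let $k=2$. The eigenvalue $\lambda$ is simple and strictly nearest to the target. If $|\lambda|<1/\sqrt3$, Proposition 6.1 shows that the harmonic method selects $(\lambda,e_1)$ from every search space that contains $e_1$. If $|\lambda|>1/\sqrt3$, no test rule achieves this by selecting the nearest Petrov value.

**EXAMPLE 7.3.** Ghosts can be unavoidable for a quadratic with positive definite coefficients. Let
$$M=I,\qquad C=\frac15\begin{bmatrix}8&9\\9&32\end{bmatrix},\qquad K=\begin{bmatrix}1&0\\0&16\end{bmatrix}.$$
Then $\det(z^2M+zC+K)=(z+2)^4$, so $d(p)=2$, while $\omega_1=1$. By Corollary 3.4, every test rule produces a Petrov value within half the distance from the target to the spectrum. Since $d(p)$ and $\omega_1$ depend continuously on the coefficients, ghosts remain unavoidable under small Hermitian perturbations.

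## 8. Conclusions.

We determined how much room the test space $p(\tau)\,\mathcal U$ of [1] leaves for enlarging the exclusion radius by another continuous choice. There is none when $p=p^\sharp$, and the largest possible gain for commuting normal coefficients is a factor $\sqrt2$. For Hermitian polynomials that are positive definite at a real target, standard Rayleigh–Ritz is optimal. For unstructured polynomials and $k=1$, a nonlinear rule can be arbitrarily better than the harmonic method in any inner product.

These are worst-case statements over all search spaces of a given dimension. They do not say how often an iteration meets a ghost. They also do not cover extractions of another form, such as the refined and linearized harmonic approaches of [1], or selection by residual norm. Where $\rho_k(p)<d(p)$, a method that must never select a ghost has to use some such device or choose its test space discontinuously.

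Two questions remain open: the value of $\rho_k(p)$ for a general Hermitian polynomial with $p(\tau)$ indefinite, and whether an unbounded gain as in Proposition 5.1 can occur for all $k$ at once.

## REFERENCES

[1] Hochstenbach ME and Sleijpen GLG. Harmonic and refined Rayleigh–Ritz for the polynomial eigenvalue problem. *Numer. Linear Algebra Appl.*, 15(1):35–54, 2008.

[2] Morgan RB. Computing interior eigenvalues of large matrices. *Linear Algebra Appl.*, 154–156:289–309, 1991.

[3] Paige CC, Parlett BN, and Van der Vorst HA. Approximate solutions and eigenvalue bounds from Krylov subspaces. *Numer. Linear Algebra Appl.*, 2(2):115–133, 1995.

[4] Beattie C. Variations of Ritz and Lehmann bounds. arXiv:math/9805029, 1998.

[5] Jia Z. The convergence of harmonic Ritz values, harmonic Ritz vectors and refined harmonic Ritz vectors. *Math. Comp.*, 74(251):1441–1456, 2005.

[6] Jia Z and Zheng Q. An analysis of the Rayleigh–Ritz and refined Rayleigh–Ritz methods for nonlinear eigenvalue problems. arXiv:2212.00302, 2022.

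[7] Shao N. Stabilizing the Rayleigh–Ritz procedure by randomization. arXiv:2604.01037, 2026.

[8] Fell HJ. On the zeros of convex combinations of polynomials. *Pacific J. Math.*, 89(1):43–50, 1980.

[9] Bögli S and Marletta M. Essential numerical ranges for linear operator pencils. arXiv:1909.01301, 2019.

[10] DePrima CR and Johnson CR. The range of $A^{-1}A^*$ in $GL(n,\mathbb C)$. *Linear Algebra Appl.*, 9:209–222, 1974.

[11] Li C-K and Rodman L. Numerical range of matrix polynomials. *SIAM J. Matrix Anal. Appl.*, 15(4):1256–1265, 1994.

[12] Jenkins JA. On Bieberbach–Eilenberg functions. *Trans. Amer. Math. Soc.*, 76:389–396, 1954.

[13] Gelfer SA. On the class of regular functions not taking on any pair of values $w$ and $-w$. *Mat. Sb. (N.S.)*, 19, 1946.
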